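# When does model selection estimate Fisher information on the real line?

Claude

*Autonomous unpublished manuscript*

**Abstract** Mielniczuk and Wojtyś proposed to estimate Fisher information from a polynomial log-density chosen by the Schwarz rule. For unbounded support they suggested fitting it on the sample range. We study this estimator for positive densities f whose logarithm behaves regularly like $-c_\pm|x|^\alpha$, $\alpha\ge1$, at $\pm\infty$, and for lists of models which grow to infinity by unit steps. We give a sufficient and a necessary condition for the existence of a list which makes it consistent. The two differ only as $o$ differs from $O$. Gaussian tails are critical. For $\alpha\le2$ no such list keeps the estimator bounded in probability unless $\log f$ is an entire function. This rules out the logistic law, the Laplace law and all non-normal finite normal mixtures. For $\alpha>2$, analyticity and polynomial growth of $\log f$ in a strip give a nearly parametric rate with a suitable list. For smooth log-densities whose derivatives share a polynomial growth order, a trimmed estimator with a suitable list is consistent for every $\alpha\ge1$.

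**Keywords** Fisher information · Post model selection estimation · Schwarz rule · Unbounded support · Weighted polynomial approximation

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations from a density f with finite Fisher information

$$I_f=\int_{\mathbb R}\{(\log f)'(x)\}^2f(x)\,dx .$$

Mielniczuk and Wojtyś (2010) fit polynomial log-densities of degrees $0,\dots,K_n$ by maximum likelihood and choose one of them by the rule of Schwarz (1978). Their estimator $\hat I$ is the sample mean of its squared derivative. For sufficiently smooth positive densities on [0, 1] they prove consistency when $K_n\to\infty$ and $K_n=O(n^{1/k})$, $k>12$. For unbounded support they replace [0, 1] by the sample range (their Sect. 4.2). This version is supported only by simulations for the normal and exponential laws, both of which have polynomial log-densities. We ask for which other densities on the line it is consistent.

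Suppose that $-\log f$ grows regularly like $|x|^\alpha$, $\alpha\ge1$, in the sense of condition (A) below, and that $K_n$ increases to infinity by unit steps. Let $N(R)$ be the least degree of a polynomial which approximates $\log f$ on $[-R,R]$ with uniform error at most $\exp(-R^\alpha)$. We prove that

$$N(R)=o\big(R^{3\alpha/2}/\sqrt{\log R}\big)$$

implies $\hat I-I_f=O_P(n^{-1/2+\delta})$ for a suitable $K_n$ and all $\delta>0$. Conversely, if $\hat I$ is merely bounded in probability for some $K_n$, then the same relation holds with $O$ in place of $o$. For $\alpha\le2$ this forces $\log f$ to be entire. For logistic data, for instance, no such $K_n$ works, however slowly it grows, and $\hat I\to\infty$ in probability when $K_n$ grows like a power of n.

The reason is that the likelihood measures a polynomial in $L^1(f)$, whereas $\hat I$ measures it in $L^2(f)$. On the line these norms are exponentially far apart. Under the standard normal law every monic polynomial of even degree k has $L^2$ norm at least $\sqrt{k!}$. The square of the monic Hermite polynomial of degree $k/2$ has $L^1$ norm $(k/2)!$, which is smaller by a factor of about $2^{k/2}$. We show that, for this reason, a fit with moderate $\hat I$ gains almost no likelihood from its highest degree. A second effect, caused by the observation at the endpoint of the range, excludes degrees above a constant times $(\log n)^{3/2}/\sqrt{\log\log n}$.

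The convergence theory of polynomial exponential families in Crain (1974) and Barron and Sheu (1991) assumes compact support. So does Toda (2011), who also uses the Schwarz rule. On the line, Frontini and Tagliani (1997) study convergence in entropy of maximum entropy densities, and Junk (2000) studies their existence. Neither question concerns the derivative of the fit. Kullback–Leibler accuracy is known not to imply accuracy of the score, and methods which estimate the score directly are studied by Sriperumbudur et al. (2017) and Lewis et al. (2025). We know of no earlier consistency or inconsistency theorem for the estimator considered here. Our main tool is the potential theory of weighted polynomials (Saff and Totik 1997).

Section 2 defines the estimator and lists the properties of the sample that we use. Section 3 contains the theorems and their proofs. In Sect. 4 they are applied to particular densities.

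## 2 Preliminaries

### 2.1 Exponential family on the sample range

Write $Pu=\int uf$ and $P_nu=n^{-1}\sum u(X_i)$, and let $F$ and $F_n$ be the corresponding distribution functions. Put $L=\log n$ and $[a,b]=[X_{1:n},X_{n:n}]$. Let $\Pi_k$ be the real polynomials of degree at most k, and let $\|\cdot\|_B$ be the supremum norm on B.

Let $\hat p_k$ maximize $P_np$ over those $p\in\Pi_k$ for which $\int_a^be^p=1$. A nonzero polynomial which is nonnegative on $[a,b]$ and vanishes at n distinct observations has degree at least $2n-2$. Hence $\hat p_k$ exists almost surely for $k\le n$, $n\ge3$ (cf. Bogdan and Bogdan 2000). The likelihood equations are

$$\int_a^bq\,e^{\hat p_k}=P_nq,\qquad q\in\Pi_k. \tag{1}$$

If $\int_a^be^p=1$ and $b-a\ge2$, integration near a point of maximum gives

$$\max_{[a,b]}p\le1+\log(1+\|p'\|_{[a,b]}). \tag{2}$$

### 2.2 Schwarz rule and the estimator

Given $K_n\le n$, let $\tilde S$ be the smallest maximizer of $nP_n\hat p_k-kL/2$ over $0\le k\le K_n$. Put

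$$\hat p=\hat p_{\tilde S},\qquad \hat I=P_n(\hat p')^2 .$$

This is the estimator of Mielniczuk and Wojtyś (2010, Sect. 4.2), written in the original scale. By the definition of $\tilde S$,

$$P_n\hat p\ge P_nq-\log\int_a^be^q-\frac{kL}{2n},\qquad q\in\Pi_k,\ k\le K_n. \tag{3}$$

We call $(K_n)$ *admissible* if $K_n\to\infty$ and $K_{n+1}-K_n\in\{0,1\}$ for large n.

### 2.3 Densities and typical samples

The following condition is assumed throughout.

**(A)** The density $f=e^{-Q}$ is positive on $\mathbb R$. The function Q is locally Lipschitz, and continuously differentiable for large $|x|$. For some $\alpha\ge1$ and $c_\pm>0$ we have $xQ'(x)/|x|^\alpha\to\alpha c_\pm$ as $x\to\pm\infty$.

Put $\ell=\log f$ and $Q_0(x)=c_\pm|x|^\alpha$ for $\pm x\ge0$. Then $Q_0$ is convex and $Q/Q_0\to1$ at infinity. The hazard rate $f/(1-F)$ has exact order $x^{\alpha-1}$ as $x\to\infty$, and the left tail behaves analogously. In particular $F(1-F)\le Cf$. Here and below $c,C$ are positive constants which depend on f and may change from place to place. Inequalities are asserted for large n.

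Let $q_R$ be a polynomial of the least degree $N(R)$ such that $\|q_R-\ell\|_{[-R,R]}\le e^{-R^\alpha}$. The function N is nondecreasing. Define

$$\varphi(t)=t^{3/2}/\sqrt{\log t},\qquad\kappa_n=\varphi(L).$$

For large t the set $J(t)=\{Q\le t\}$ is an interval with endpoints of exact order $\pm t^{1/\alpha}$, and $|Q'|\le Ct^{1-1/\alpha}$ on it. Let $t_n=L-40\log L$ and

$$J^-=J(t_n-1),\qquad J=J(t_n),\qquad J^+=J(L+\log L).$$

Since $|J^+\setminus J^-|\le C|J^-|\log L/L$, Chebyshev's bound for the growth of a polynomial outside an interval yields

$$\|q\|_{J^+}\le n^{Ck/\kappa_n}\|q\|_{J^-},\qquad q\in\Pi_k. \tag{4}$$

For this bound, and for the classical theorems of Markov, Jackson and Bernstein, see DeVore and Lorentz (1993).

Define v by $1-F(v)=\sqrt L/n$. Let $\Omega_n$ be the set of samples for which, with suitable fixed constants,

- (a) $|F_n-F|\le L\sqrt{f/n}$ on J;
- (b) $J\subset[a,b]\subset J^+$ and $P_ne^{0.9Q_0}\le C$;
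- (c) all spacings exceed $n^{-3}$, and $b-X_{n-1:n}\ge L^{-2}$;
- (d) at most $2\sqrt L$ observations exceed v, and $b-v\ge c(b-a)\log L/L$.

Then $\mathbb P(\Omega_n)\to1$. Indeed, Bernstein's inequality at the points $F^{-1}(i/n)$ gives $|F_n-F|\le C\{\sqrt{F(1-F)L/n}+L/n\}$ on $\mathbb R$ with probability tending to 1. This implies (a), because $f\ge L^{40}/n$ on J. Property (b) follows from the tail estimates and the law of large numbers. The first part of (c) holds since f is bounded. For the rest, note that $-\log(1-F)$ increases by a standard exponential variable over $[X_{n-1:n},b]$, and by $\frac12\log L+O_P(1)$ over $[v,b]$. Its derivative on these intervals has order $L^{1-1/\alpha}$.

It follows from (a) that on $\Omega_n$, for every function u with total variation $\mathrm{TV}(u)$,

$$(P+P_n)(\mathbb R\setminus J)\le CL^{40}/n,\qquad |P_nu-Pu|\le n^{-0.45}\,\mathrm{TV}(u). \tag{5}$$

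## 3 Main results

We begin with a weighted form of Markov's inequality.

**Lemma 1** *Let t be large, $q\in\Pi_k$, $k\le t^2$ and $\gamma\in\{1/2,1\}$. Then $\|f^\gamma q'\|_{J(t)}\le t^7\|f^\gamma q\|_{J(t)}$, and $f^\gamma|q|\ge\frac12\|f^\gamma q\|_{J(t)}$ on some interval $B\subset J(t)$ of length $t^{-7}$. If moreover $t\le t_n$, then $\|fq^2\|_{J(t)}\le Ct^7P_nq^2$ on $\Omega_n$.*

*Proof* Jackson's theorem gives a polynomial $Q_1$ of degree $O(t)$ with $\|Q_1-Q\|_{J(t)}\le1$. Put $w=(1-\gamma Q_1/\nu)^\nu$, where $\nu=\lceil t^2\rceil$. On $J(t)$ we have $cf^\gamma\le w\le Cf^\gamma$, and Markov's inequality for $Q_1$ gives $|w'|\le Ct^3w$. The polynomial $wq$ has degree $O(t^3)$, so Markov's inequality applied to it yields $\|f^\gamma q'\|_{J(t)}\le Ct^6\|f^\gamma q\|_{J(t)}$. The same bound then holds for $(f^\gamma q)'$, and the first two claims follow.

On B the density varies by a factor of at most 2. Since $L\sqrt{f/n}\le L^{-19}f$ on J, property (a) gives $P_n(B)\ge ct^{-7}\max_Bf$. This proves the last claim. □

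Let $\Phi(u)=e^u-1-u$. Then $\Phi(u)\ge\frac14\min(u^2,|u|)$ and $|u|\le1+\Phi(u)$.

**Lemma 2** *Let $K_n\le\kappa_n$, and let $q\in\Pi_{K_n}$ be nonrandom polynomials with $\eta_n=\|q-\ell\|_{J^+}\to0$. Put $h=\hat p-q$, $D=\int_J\Phi(h)f$ and $Z=\|f^{1/2}h\|_J$. Then on $\Omega_n$*

$$D\le C\eta_n+L^C/n,\qquad Z\le L^{20}n^{-1/2}+CL^{-13}n^{1/2}D.$$

*Proof* Integration over the interval B of Lemma 1 gives $D\ge cL^{-7}Z\min(Z,L^{20}n^{-1/2})$. This is the second claim.

By (a), Lemma 1 and integration by parts, $|\int_Jh\,d(F_n-F)|\le CL^9n^{-1/2}Z$. Lemma 1, (4) and Markov's inequality for q give $\|\hat p'\|_{J^+}\le n^C(1+Z)$. Hence $h\le CL+Z$ on $[a,b]$, by (2). Using (5) for the observations outside J, and then the second claim, we obtain

$$P_nh\le\int_Jhf+CL^{-4}D+L^C/n.$$

On the other hand, (3), (5) and the inequality $\log y\le y-1$ give

$$P_nh\ge\int_Je^q(e^h-1)-\frac{L^C}n\ge\int_Jhf+D-C\eta_n(1+D)-\frac{L^C}n.$$

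In the last step we used $e^h-1=h+\Phi(h)$ and $|e^q-f|\le C\eta_nf$. Comparing the two displays proves the first claim. □

**Theorem 1** *Assume (A). There is a constant $A_f$ such that if $N(A_fL^{1/\alpha})\le K_n$ for large n and $K_n=o(\kappa_n)$, then*

$$\hat I-I_f=O_P(n^{-1/2+\delta})\quad\text{for every }\delta>0.$$

*An admissible sequence with these properties exists whenever $N(R)=o(\varphi(R^\alpha))$.*

*Proof* The hypothesis implies $N(R)\le CR^{2\alpha}$. Apply Markov's inequality to $q_{R+i+1}-q_{R+i}$ and sum over $i\ge0$. This gives $\|q_R'-\ell'\|_{[-R,R]}\le R^Ce^{-R^\alpha}$. Choose $A_f$ so that $R=A_fL^{1/\alpha}$ satisfies $J^+\subset[-R,R]$ and $R^\alpha\ge2L$. Then $q=q_R$ and $q'$ are within $1/n$ of $\ell$ and $\ell'$ on $J^+$.

By Lemmas 2 and 1, on $\Omega_n$ we have $(h')^2\le L^C/(nf)$ on J. Thus $\|h'\|_J\le L^C$, and $\|h'\|_{J^+}\le n^{o(1)}$ by (4). The expectation of $P_n(1_J/f)$ is $|J|\le CL$. Together with (5) this gives $P_n(\hat p'-\ell')^2=O_P(n^{-1+2\delta})$. Since $P_n(\ell')^2=I_f+O_P(n^{-1/2})$, the rate follows from the triangle inequality in $L^2(P_n)$.

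For the last claim put $j_n=\max\{N(A_fL^{1/\alpha}),\lfloor L\rfloor\}$ and $K_n=\max_{i\ge0}(j_{n+i}-i)$. This sequence is admissible. It is $o(\kappa_n)$, because $j_n=o(\kappa_n)$ and $\kappa_{n+i}\le\kappa_n+i$. □

Much less is required of f when the extreme observations are left out of the average. Truncation is a classical device for kernel estimators of the score (Stone 1975).

**Theorem 2** *Assume (A). Suppose that $\ell$ is infinitely differentiable and that $|\ell^{(s)}(x)|\le C_s(1+|x|)^\beta$ for all $s\ge1$, with $\beta$ independent of s. Let $K_n=\lfloor L^{5/4}\rfloor$ and $r_n=\lceil n/L\rceil$. Then*

$$\frac1n\sum_{r_n<i\le n-r_n}\hat p'(X_{i:n})^2\xrightarrow{P}I_f .$$

*Proof* We have $|J^+|/K_n\le CL^{-1/4}$. Jackson's theorem for $\ell'$, followed by integration, gives $q\in\Pi_{K_n}$ with $\|q-\ell\|_{J^+}+\|q'-\ell'\|_{J^+}=O(L^{-M})$ for every M. By Lemmas 1 and 2, on $\Omega_n$,

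$$\|fh'\|_J\le2L^{14}\int_J|h|f\le CL^{14}(D+\sqrt D)=O(L^{-2}).$$

At the retained observations $f\ge cF(1-F)\ge c/L$. Hence they lie in J, and $\hat p'-\ell'\to0$ uniformly on them. By the Cauchy–Schwarz inequality the omitted observations contribute $O_P(L^{-1/2})$ to $P_n(\ell')^2$. □

Our principal result is a converse to Theorem 1.

**Theorem 3** *Assume (A) and put $m_n=\min(K_n,\log n)$.*

*(i) If $\limsup_{R\to\infty}N(R)/\varphi(R^\alpha)=\infty$, then there is $\varepsilon>0$ such that for every admissible $(K_n)$*

$$\limsup_{n\to\infty}\mathbb P(\hat I>e^{\varepsilon m_n})=1.$$

*In particular, $\hat I$ is not bounded in probability.*

*(ii) If $N(R)/\varphi(R^\alpha)\to\infty$ and $n^\beta\le K_n\le n$ for some $\beta>0$ and all large n, then $\mathbb P(\hat I>n^\varepsilon)\to1$ for some $\varepsilon>0$.*

The proof rests on two lemmas, which are proved after it. The first excludes high degrees.

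**Lemma 3** *There is $C_0$ such that on $\Omega_n$ we have $P_n(\hat p_k')^2>n$ for all k with $C_0\kappa_n\le k\le n$.*

The second shows that a polynomial not much larger than $f^{-1/2}$ can lose a degree at almost no cost in likelihood.

**Lemma 4** *There are positive $\varepsilon_0,c_0,m_0$, depending only on f, with the following property. Let $k\le C_0\kappa_n$ and $m=\min(k,L)\ge m_0$. Let $p\in\Pi_k$ satisfy $\int_Je^p\le1$ and $|p|\le e^{\varepsilon_0m+0.6Q_0}$ on J. Put $\bar p=p1_{J(m/2)}$. Then some $\tilde p\in\Pi_{k-1}$ satisfies*

$$\int_{J^+}e^{\tilde p}\le1+e^{-c_0m},\qquad|\tilde p-\bar p|\le e^{-c_0m+0.9Q_0}\ \text{ on }J^+.$$

*Proof of Theorem 3* Let $0<\varepsilon\le\min(\varepsilon_0,0.1)$. The constants below do not depend on $\varepsilon$, although the index from which an inequality holds may. In part (ii) they may depend on $\beta$. Put $k_n=\min(K_n,\lfloor C_0\kappa_n\rfloor)$. Then $m=m_n=\min(k_n,L)$ and $k_n\le C\varphi(m)$.

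Call n *tame* if some sample in $\Omega_n$ has $\hat I\le e^{\varepsilon m}$. For each tame n fix one such sample. Denote its empirical measure by $P_n$ and its selected polynomial by $p_n$, and let $\Lambda_n=P_np_n$. From now on these objects are nonrandom. By Lemma 3, $p_n\in\Pi_{k_n}$.

*Step 1: the size of $p_n$.* For $x\in J$, Lemma 1 with $t=\max(m/2,Q(x))$ gives

$$|p_n'(x)|\le Ct^{7/2}e^{\varepsilon m/2+Q(x)/2}.$$

Inequality (3) with $q=p_n-x^2$, together with (b), gives $\int_a^be^{p_n-x^2}\ge c$. Hence $c\le\int_{-M}^Me^{p_n}\le1$ for a constant M, and so $|p_n|\le C$ at some point of $[-M,M]$. Integrating from that point we get

$$|p_n|+|p_n'|\le e^{\varepsilon m+0.6Q_0}\quad\text{on }J. \tag{6}$$

By (4) and (2), $p_n\le CL$ on $[a,b]$. Let $\bar p_n=p_n1_{J(m/2)}$. We have $Q_0\ge0.45m$ outside $J(m/2)$, and $e^{0.9Q_0}\ge n^{0.89}$ outside J. Therefore $p_n\le\bar p_n+e^{-cm+0.9Q_0}$ on $[a,b]$. Since $p_n$ has at most $k_n$ intervals of monotonicity, (6) also bounds the variation of $\bar p_n$. Using (5) and (b) we obtain

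$$\mathrm{TV}(\bar p_n)\le e^{0.42m},\qquad\Lambda_n\le P\bar p_n+e^{-cm}. \tag{7}$$

*Step 2: high likelihood implies good approximation.* Suppose that a large tame n satisfies

$$\Lambda_n\ge P\ell-e^{-cm}. \tag{8}$$

By (7), there is $\tau\in(0,1/2)$, independent of $\varepsilon$, such that

$$\int_{J(m/2)}\Phi(p_n-\ell)f\le1-P(J(m/2))-P\bar p_n+\int_{J(m/2)}\ell f\le e^{-7\tau m}.$$

Take $\varepsilon\le\tau$. On $J(\tau m)$ we have $f\ge e^{-\tau m}$ and, by (6), $|p_n'-\ell'|\le e^{2\tau m}$. If $|p_n-\ell|$ exceeded $e^{-\tau m}$ at a point of $J(\tau m)$, it would exceed $e^{-\tau m}/2$ on a subinterval of length $e^{-3\tau m}/2$. The integral above would then be at least $ce^{-6\tau m}$, a contradiction. Thus $\|p_n-\ell\|_{J(\tau m)}\le e^{-\tau m}$, and consequently

$$N(cm^{1/\alpha})\le k_n\le C\varphi(m). \tag{9}$$

*Step 3: proof of (ii).* Here $m=L$. Jackson's theorem gives a polynomial q of degree at most $n^{\min(\beta,1/2)}$ with $\|q-\ell\|_{J^+}\le n^{-c}$. By (5), applied to $\ell1_{J^+}$, we have $|P_n\ell-P\ell|\le n^{-c}$. Hence (3) implies (8), and so (9), for every large tame n. By the hypothesis on N, only finitely many n are tame. Thus $\hat I>n^\varepsilon$ on $\Omega_n$ for large n.

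*Step 4: proof of (i).* Suppose that the conclusion fails for an admissible sequence. Then all large n are tame.

The law P has an exponential moment, so it is determined by its moments. For such a law, every continuous function of polynomial growth can be approximated in $L^1(P)$ by polynomials lying below it on $\mathbb R$. This is the theorem of M. Riesz; see Freud (1971, Chap. II). Take a polynomial $q\le\ell$ with $Pq\ge P\ell-\delta$. Then $\int e^q\le1$, and $P_nq\to Pq$ by (5) applied to $q1_{J^+}$. As $\delta>0$ is arbitrary, (3) gives

$$\liminf\Lambda_n\ge P\ell. \tag{10}$$

Let $n_1<n_2<\dots$ be the large indices at which the pair $(k_n,\lfloor m_n\rfloor)$ changes. Take $n'=n_i$, $n=n_{i+1}$ and $m=m_n$. By admissibility, $k_{n'}\ge k_n-1$ and $\log n'\ge m_{n'}\ge m-2$. In view of (6), Lemma 4 applies to $p_n$ and gives $\tilde p\in\Pi_{k_{n'}}$. The range of the sample of size $n'$ lies in the interval $J^+$ defined for n. We may therefore use $\tilde p$ in (3) for that sample. By (b), (5) and (7),

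$$\Lambda_{n'}\ge P_{n'}\bar p_n-e^{-cm}\ge P\bar p_n-2e^{-cm}\ge\Lambda_n-3e^{-cm}.$$

Since $k_n\le m_n^2$, every large integer j equals $\lfloor m_{n_i}\rfloor$ for at least one and at most $(j+1)^2$ indices i. Summing the last inequality from a given index onwards and using (10), we obtain (8) for every large $n_i$. Hence (9) holds along $(n_i)$. As N is monotone, $N(R)=O(\varphi(R^\alpha))$, contrary to the hypothesis. □

*Proof of Lemma 3* Put $p=\hat p_k$ and $g=e^p$. We first show that g has appreciable mass very close to b. We use a Chebyshev polynomial with zeros added at the extreme observations; a related construction for deterministic nodes appears in Adcock et al. (2019).

Let T be the Chebyshev polynomial of $[a,v]$ of degree $\lfloor C_0\kappa_n/3\rfloor$, with $\|T\|_{[a,v]}=1$. Define

$$s(x)=\frac{T(x)}{T(b)}\prod_{v<X_i<b}\frac{x-X_i}{b-X_i}.$$

By (d), $T(b)\ge n^{cC_0}$. By (c) and (d), the product is at most $(CL^3)^{2\sqrt L}=n^{o(1)}$ in absolute value on $[a,b]$. Hence, for $C_0$ large, $|s(X_i)|\le n^{-5}$ whenever $X_i\ne b$. All zeros of s are real and less than $b-n^{-6}$. The polynomial $s(x)^2\{1-n^6(b-x)\}$ therefore lies below the indicator of $[b-n^{-6},b]$ on $[a,b]$. It belongs to $\Pi_k$, so (1) gives

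$$\int_{b-n^{-6}}^bg\ge\frac1{2n}. \tag{11}$$

Suppose now that $P_n(p')^2\le n$. Then $|p'(X_i)|\le n$ for all i. Lagrange interpolation of $p'\in\Pi_{n-1}$ and (c) give $\|p'\|_{[a,b]}\le e^{n^2}$. By (2), $p\le n^2+2$ on $[a,b]$. Since $P_np\ge-\log(b-a)$, it follows that $|p(X_i)|\le2n^3$. By (c), the polynomial

$$q(x)=\frac{p(b)-p(x)}{b-x}$$

thus satisfies $|P_nq|\le n^4$.

Applying (1) to $(x-a)p'(x)$ and integrating by parts, we get $(b-a)g(b)-1\le(b-a)\sqrt n$. So $g(b)\le n$, and the inequality $\log y\le y-1$ yields $gq\le(n-g)/(b-x)$. Put $\delta=e^{-2n^2}$. On $[b-\delta,b]$ we have $g\le2n$ and $|q|\le e^{n^2}$. This interval therefore contributes at most 1 to $\int gq$, and at most $1/(4n)$ to (11). Consequently

$$\int_a^bgq\le1+n\log\frac{b-a}\delta-\frac{n^6}{4n}<-n^4,$$

which contradicts (1). □

*Proof of Lemma 4* Let $\theta\in(0,1/8)$ be a constant to be fixed in Step 3. Put $d=\lfloor\theta m\rfloor$ and $j=\lfloor k/2\rfloor-d$, so that $m/4\le j\le m^2$. Throughout, m is large.

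*Step 1: an equilibrium measure.* We use the following fact (Saff and Totik 1997, Sects. I.1, I.4 and IV.1). Let V be continuous and convex on a compact interval $\Sigma$. Then there are a positive measure $\rho$ of mass j, whose support is an interval $E=[y_-,y_+]\subset\Sigma$, and a constant $\lambda$ such that

$$U(z)=\lambda+\int\log|z-y|\,d\rho(y)$$

is continuous on $\mathbb C$, equals V on E, and is at most V on $\Sigma$.

Take $\Sigma=J^-$ and $V=0.4Q_0$. Let G be the Green function of $\mathbb C\setminus E$ with pole at infinity. Let $H\ge0$ be the bounded harmonic extension of $Q_0$ from E. Then $U=jG+0.4H$. Since $jG(0)\le V(0)=0$, we have $0\in E$. We claim that

$$cm^{1/\alpha}\le|y_\pm|\le Cm^{1/\alpha}, \tag{12}$$

with constants independent of $\theta$.

Let y be the endpoint of E farther from 0. Then $V(y)\le\lambda+j\log|E|$. The mean of U over the interval between 0 and $y/2$ is at least $\lambda+j\log(|E|/(8e))$ and at most $V(y)/2$. Hence $V(y)\le Cj\le Ck$. Since also $E\subset J^-$, the upper bound follows. Next let $x=\delta m^{1/\alpha}$, which lies in $J^-$ for small $\delta$. If $y_+\le x/2$, then $cm\sqrt\delta\le jG(x)\le V(x)\le C\delta m$. This is impossible for small $\delta$. The same argument applies to $y_-$, and (12) is proved.

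Write $z=\bar y+\frac12|E|\cosh(\sigma+i\psi)$, where $\bar y$ is the midpoint of E and $\sigma\ge0$. Then $G(z)=\sigma$, and $H(z)$ is the Poisson integral, at $e^{-\sigma+i\psi}$, of the function $\psi\mapsto Q_0(\bar y+\frac12|E|\cos\psi)$. This function is nonnegative. By (12), it has Lipschitz constant at most $Cm$ and is at least $cm$ at $\psi=0$ and $\psi=\pi$. Hence there is $c_1>0$, independent of $\theta$, such that

$$H\ge20c_1m\quad\text{on }W=\{G\ge1/2\}\cup(\mathbb R\setminus E). \tag{13}$$

*Step 2: a nonnegative polynomial.* Choose points $y_i$ with $\rho([y_-,y_i])=i$, $i=1,\dots,j$, and let

$$\Psi(z)=e^{2\lambda}\prod_{i=1}^j(z-y_i)^2.$$

The distribution functions of $\rho$ and $\sum\delta_{y_i}$ differ by at most 1. Integration by parts therefore gives

$$\big|\log|\Psi(z)|-2U(z)\big|\le4\log\{1+|E|/\mathrm{dist}(z,E)\}. \tag{14}$$

Each $x\in E$ is the real part of a point z on the ellipse $G=m^{-3}$. For this point $\Psi(x)\le|\Psi(z)|$ and $\mathrm{dist}(z,E)\ge c|E|m^{-6}$. The Lipschitz bound in Step 1 gives $U(z)\le U(x)+C$. Thus $\Psi\le m^Ce^{2U}$ on E, and by the maximum principle this bound holds on $\mathbb R$. In particular,

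$$\Psi\le m^Ce^{0.8Q_0}\quad\text{on }J^-. \tag{15}$$

*Step 3: division by $\Psi$.* Let $E'$ be the set of real points within distance $|E|m^{-2}$ of E. By (12), Q exceeds $t_n-1$ on $E'$ by at most $C/m$, so $E'\subset J$. The maximum principle gives $|p|\le\exp(\varepsilon_0m+kG+0.6H)$ on $\mathbb C$. Fix $\theta\le c_1/4$ and require $\varepsilon_0\le\min(c_1/2,0.1)$. By (13) and (14),

$$|p/\Psi|\le m^Ce^{\varepsilon_0m+2d+1-4c_1m}\le e^{-2c_1m}\quad\text{on }(W\setminus E')\cap\{G\le1\}. \tag{16}$$

Write $p=\Psi u+r$ with polynomials u and r, $\deg r<2j$. The function $r/\Psi$ is holomorphic off E and vanishes at infinity. Cauchy's formula on the ellipse $G=1/2$, to which u contributes nothing, gives $|r/\Psi|\le Ce^{-2c_1m}$ on $\{G\ge1\}$. By (16) the same bound holds for $|u|$ on $\{G=1\}$, and hence on $\{G\le1\}$. Using (16) once more, we see that it holds for $|r/\Psi|$ on all of $\mathbb R\setminus E'$.

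Put $\eta=e^{-c_1m}$ and $p^*=r-\eta\Psi\in\Pi_{2j}$. Then

$$0\le p-p^*\le2\eta\Psi\ \text{ on }E',\qquad-2\eta\Psi\le p^*\le-\eta\Psi/2\ \text{ on }\mathbb R\setminus E'. \tag{17}$$

Outside $E'$, (13) and (14) give $\eta\Psi(x)/2\ge e^{c_1m+G(x)}\ge2e^{c_1m}|x-\bar y|/|E|$. Since $\int_{E'}e^p\le1$, we conclude that

$$\int_{\mathbb R}e^{p^*}\le1+e^{-m}. \tag{18}$$

On the symmetric difference of $E'$ and $J(m/2)$ we have $Q_0\ge cm$. For small $\varepsilon_0$, the bound on p together with (15) and (17) therefore yields

$$|p^*-\bar p|\le e^{-cm+0.8Q_0}\quad\text{on }J^-. \tag{19}$$

*Step 4: the ends of $J^+$.* By (19), $\|p^*\|_{J^-}\le n^{0.81}$. On $J^+\setminus J^-$ we have $\bar p=0$ and $e^{0.9Q_0}\ge n^{0.89}$. If $k\le L$, then (4) gives $\|p^*\|_{J^+}\le n^{0.82}$, and $\tilde p=p^*$ has the required properties.

If $k>L$, then $m=L$ and (4) gives only $\|p^*\|_{J^+}\le n^C$. Let $\xi$ map $J^+$ affinely onto [0, 1]. There is a constant $\zeta>0$ with $3\zeta\le\xi(0)\le1-3\zeta$. Define

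$$\chi=\sum_{\zeta d\le i\le(1-\zeta)d}\binom di\xi^i(1-\xi)^{d-i},\qquad\tilde p=\chi p^*-(1-\chi)L.$$

The degree of $\tilde p$ is at most $2j+d<k$. On $J^+$ we have $0\le\chi\le1$, so $e^{\tilde p}\le e^{p^*}+1/n$. The first assertion now follows from (18).

On $J^+\setminus J^-$ we have $\chi\le2^d(C\log L/L)^{\zeta d}$, which is smaller than any fixed power of $1/n$. Where $|\xi-\xi(0)|\le\zeta$, Hoeffding's inequality gives $1-\chi\le2e^{-2\zeta^2d}$. Elsewhere on $J^+$ we have $Q_0\ge cL$. Thus $1-\chi\le e^{-c_2L+0.3Q_0}$ on $J^+$, with $c_2>0$ independent of $\varepsilon_0$. Take $\varepsilon_0\le c_2/2$. The second assertion follows from these bounds, (19) and the identity

$$\tilde p-\bar p=\chi(p^*-\bar p)-(1-\chi)(L+\bar p).\qquad\square$$

*Remark 1* The selection rule entered the proofs only through (3). The theorems therefore hold for any penalty between 0 and $Ck\log n$, and also for the estimator $P_n(\hat p_{K_n}')^2$, which involves no selection.

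*Remark 2* The results leave open the borderline case $0<\limsup N(R)/\varphi(R^\alpha)<\infty$. They do not cover tails heavier than exponential, or densities on a half-line. Theorem 3 says nothing about bounded $K_n$, and its part (i) asserts divergence only along a subsequence.

## 4 Examples

### 4.1 Tails between exponential and Gaussian

The value $\alpha=2$ is critical because $\varphi(R^\alpha)=o(R^{1+\alpha})$ exactly when $\alpha\le2$.

**Corollary 1** *Assume (A) with $1\le\alpha\le2$.*

*(i) If $\hat I$ is bounded in probability for some admissible $(K_n)$, then $\log f$ extends to an entire function.*

*(ii) If $f'/f$ extends to a meromorphic function on $\mathbb C$ with at least one pole, and $n^\beta\le K_n\le n$ for some $\beta>0$ and all large n, then $\hat I\xrightarrow{P}\infty$.*

*Proof* The Green function of $[-R,R]$ is at most $|z|/R$. Hence

$$|q(z)|\le e^{k|z|/R}\|q\|_{[-R,R]},\qquad q\in\Pi_k,\ z\in\mathbb C. \tag{20}$$

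(i) Theorem 3 gives $N(R)=o(R^{1+\alpha})$. By (20), $|q_{R+1}-q_R|\le\exp\{-(1-o(1))R^\alpha\}$ on each fixed disc. So $q_1,q_2,\dots$ converge locally uniformly on $\mathbb C$, and the limit extends $\ell$.

(ii) By Theorem 3 it suffices to show that $N(R)=o(R^{1+\alpha})$ cannot hold along any sequence $R\to\infty$. Suppose that it does. Take a disc containing $[-1,1]$ and a pole $z_0$ of $\ell'$, with no pole on its boundary. Let w be a polynomial whose zeros are the poles of $\ell'$ in this disc, with their multiplicities. The function $w(q_R'-\ell')$ is holomorphic in the disc. By (20) and Cauchy's estimate, it is bounded there by $e^{o(R^\alpha)}$.

On $[-1,1]$ we have $|q_R-\ell|\le e^{-R^\alpha}$ and, by Markov's inequality, $|q_R''-\ell''|\le R^C$. Hence $|q_R'-\ell'|\le R^Ce^{-R^\alpha/2}$ on this interval. By the two-constants theorem, $w(q_R'-\ell')$ tends to 0 at $z_0$. But its value at $z_0$ is a nonzero number independent of R. □

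The logistic law satisfies (A) with $\alpha=1$, and $f'/f=-\tanh(x/2)$ has poles. Finite normal mixtures and skew-normal laws satisfy (A) with $\alpha=2$. Their densities are entire of order 2, so by Hadamard's theorem they have complex zeros unless they are normal. For the Laplace law, Bernstein's lower bound for the approximation of $|x|$ gives $N(R)\ge ce^R$, and Theorem 3 applies directly.

For each of these non-normal laws, $\hat I$ is thus unbounded in probability for every admissible list, and tends to infinity for lists of polynomial length. The logistic law and the finite normal mixtures satisfy the assumptions of Theorem 2. For them the trimmed estimator is consistent.

Some densities with Gaussian tails do admit a consistent $\hat I$. For a normal law, Theorem 1 applies whenever $2\le K_n=o(\kappa_n)$, in agreement with the simulations of Mielniczuk and Wojtyś (2010). For $f\propto\exp(-x^2/2+\cos x)$, Taylor's formula gives $N(R)=O(R^2)$, and Theorem 1 applies again. Hence "entire function" in Corollary 1 cannot be replaced by "polynomial".

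### 4.2 Tails lighter than Gaussian

**Corollary 2** *Assume (A) with $\alpha>2$. Suppose that $\log f$ extends to an analytic function of at most polynomial growth in a strip $|\mathrm{Im}\,z|<y_0$. If $K_n=\lfloor(\log n)^\beta\rfloor$ with $1+1/\alpha<\beta<3/2$, then $\hat I-I_f=O_P(n^{-1/2+\delta})$ for every $\delta>0$.*

*Proof* Apply Bernstein's theorem in the ellipse with foci $\pm R$ and minor semiaxis $y_0/2$. The error of best approximation of $\ell$ on $[-R,R]$ from $\Pi_k$ is at most $R^Ce^{-ck/R}$. Hence $N(R)\le CR^{1+\alpha}$, and Theorem 1 applies. □

The two corollaries meet in the family

$$f_\alpha(x)\propto(1+x^2)^{-1}\exp\{-(1+x^2)^{\alpha/2}\},\qquad\alpha\ge1.$$

Each $\log f_\alpha$ is analytic and of polynomial growth in the strip $|\mathrm{Im}\,z|<1/2$, and is singular at $\pm i$. An admissible list which makes $\hat I$ consistent at $f_\alpha$ therefore exists if and only if $\alpha>2$.
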